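# A Tight Separation between Shortest Programs and Bayesian Mixtures in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The coding theorem says that the shortest description of a string is as good as the mixture of all its descriptions. We determine what remains of it in supervised learning, where a description is a program that labels one input at a time. For $m$ examples with $d$-bit inputs, in every universal language, the worst-case gap between the two-part and Bayesian code lengths is $\Theta(\min\{m,d\})$, up to an additive $O(\log(md))$. The gap has a statistical cost. There are noiseless distributions on $O_\varepsilon(n)$-bit inputs on which the Bayesian posterior reaches error $\varepsilon$ from $\varepsilon n$ examples, while minimum description length learning has error at least $1/2-\varepsilon$ after $n$ examples. No such separation is possible with $o(n)$-bit inputs. The lower bound uses probabilistically checkable proofs in a game against all short programs.

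## 1 Introduction

A programming language gives two standard learning rules. Occam's razor, or minimum description length (MDL), selects one short program that explains the data. Bayesian learning averages over all programs, with weights that decay exponentially in their length. The two are often treated as interchangeable because of the coding theorem: the prefix complexity of a string equals the negative logarithm of its universal probability, up to a constant (Li & Vitányi, 2019). For prefixes of infinite sequences the corresponding gap is unbounded (Gács, 1983; Day, 2011), but it is still at most logarithmic in the length.

Supervised learning is different, since a program sees only the input that it is asked to label. Manoj & Srebro (2023) analyze the shortest interpolating program in this setting. Shaw et al. (2025) define universal two-part and Bayesian codes for labels, and prove that the Bayesian code is never longer by more than a constant (their Lemma 4). To our knowledge, the size of the gap in the other direction has remained open. So has its statistical counterpart: on inputs of moderate length, can MDL fail where Bayesian learning with the same universal prior succeeds?

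We settle both questions. Specifically, **1)** the two-part code exceeds the Bayesian code by at most $d+O(\log(md))$ bits (Theorem 3.1). **2)** Consequently, when $d=o(n)$, MDL learns from $2n$ examples whatever the posterior learns from $n$ (Theorem 3.2). **3)** Our main result gives samples of $O(K)$ examples, with $O(K)$-bit inputs, whose perfect predictors have prior mass at least $2^{-\varepsilon K}$, although no program of length at most $K$ beats chance by more than $\varepsilon$ (Theorem 4.1). **4)** This determines the order of the worst-case gap (Corollary 4.1), and separates the sample sizes that the two rules need by an arbitrarily large factor (Corollary 4.2).

All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the binary logarithm, $H_2$ for binary entropy, $\mathrm{TV}$ for total variation distance and $\triangle$ for symmetric difference. Let $[k]=\{1,\dots,k\}$. Throughout, $m,n,d\ge2$, and implicit constants may depend on the programming language.

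### 2.2 Programs and Error

A *language* is a computably enumerable prefix-free set of binary programs, together with a partial computable interpreter. On a binary string $x$, a program $p$ either runs forever or returns a rational $p(x)\in[-1,1]$. We fix an arbitrary *universal* language: for every other language, prepending some fixed string turns its programs into equivalent programs of ours.

The likelihood of a label $y\in\{\pm1\}$ is $\ell(p;x,y)=(1+yp(x))/2$, or $0$ if $p$ does not halt on $x$. The error under a distribution $D$ is $L_D(p)=1-\mathbb E_D\,\ell(p;X,Y)$. For $\pm1$-valued programs this is the zero-one error.

A sample $S$ is a list of examples, possibly with repetitions. We write $\ell_S(p)$ for the product of their likelihoods and $L_S(p)$ for the average error. A program *interpolates* $S$ if $\ell_S(p)=1$.

### 2.3 Two-Part and Bayesian Codes

Let $Z(S)=\sum_p2^{-|p|}\ell_S(p)$, and define
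$$C_{\rm two}(S)=\min_p\{|p|-\log\ell_S(p)\},\qquad C_{\rm Bayes}(S)=-\log Z(S).$$
The constant program $0$ shows that $0\le C_{\rm Bayes}(S)\le C_{\rm two}(S)\le m+O(1)$ for samples of size $m$.

*Two-part MDL* returns any minimizer in the definition of $C_{\rm two}$. *Posterior sampling* returns $p$ with probability $\pi_S(p)=2^{-|p|}\ell_S(p)/Z(S)$.

Let $\bar p$ be the function that equals $p$ where $p$ halts and equals $0$ elsewhere. Put $\bar Z(S)=\sum_p2^{-|p|}\ell_S(\bar p)\ge Z(S)$.

## 3 Upper Bounds via Online Covering

### 3.1 Code-Length Bound

**Theorem 3.1.** *For every sample $S$ of $m$ examples with $d$-bit inputs,*
$$C_{\rm two}(S)\le-\log\bar Z(S)+d+O(\log(md))\le C_{\rm Bayes}(S)+d+O(\log(md)).$$

The term $d$ comes from partiality. As we discover where a program halts, its known table can change $2^d$ times, and the proof pays for every version. Section 4 shows that this cost is unavoidable, up to a constant factor.

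### 3.2 Error Bound

**Theorem 3.2.** *Let $D$ be any distribution on $\{0,1\}^d\times\{\pm1\}$. If posterior sampling from $n$ i.i.d. examples has expected error $\varepsilon$, then two-part MDL from $2n$ examples has expected error at most*
$$\varepsilon\ln\frac1\varepsilon+3\varepsilon+\frac{d+O(\log(nd))}{n}.$$

Thus MDL can remain at chance long after the posterior has learned only if $d=\Omega(n)$.

## 4 Lower Bounds via a Commitment Game

### 4.1 Separation Bounds

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is an integer $C$ with the following property. For all sufficiently large $K$ and all $d\ge CK$, there is a sample $S$ with $d$-bit inputs and between $2K$ and $CK$ examples such that:*

1. *the programs that interpolate $S$ have total weight $\sum 2^{-|p|}\ge2^{-\varepsilon K}$;*
2. *every program with $|p|\le K$ has $L_S(p)\ge1/2-\varepsilon$.*

The programs that we construct for the first part compute distinct functions. The theorem therefore also holds if the mixture counts only a shortest program for each function, as in Shaw et al. (2025).

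**Corollary 4.1.** *Let $\mathrm{Gap}(m,d)$ be the maximum of $C_{\rm two}(S)-C_{\rm Bayes}(S)$ over samples of $m$ examples with $d$-bit inputs. For a constant $c>0$,*
$$c\min\{m,d\}-O(1)\le\mathrm{Gap}(m,d)\le\min\{m,d\}+O(\log(md)).$$

**Corollary 4.2.** *For every $\varepsilon\in(0,1/2)$ there is an integer $C$ such that, for all sufficiently large $n$, some distribution with $Cn$-bit inputs and deterministic labels has the following properties.*

1. *From $\varepsilon n$ or more examples, posterior sampling has expected error at most $\varepsilon$.*
2. *From any training sample of at most $n$ examples, two-part MDL and the shortest interpolating program both have error at least $1/2-\varepsilon$.*

Retuning the penalty does not help. A rule that is Pareto optimal for length and training loss never returns a program longer than the shortest interpolator, so it fails as well.

### 4.2 The Game

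A *builder* controls a set $\Omega=\{0,1\}^{2K}$ of *experts* and plays against fewer than $2^{K+1}$ *rivals*. In each round $t\in[R]$:

- The builder publishes a set of queries $Q_t\subseteq\{0,1\}^{C_1K}$ and a table $\Phi_t:Q_t\times\Omega\to\{\pm1\}$.
- Each rival $p$, having seen everything so far, publishes a rational table $T_{t,p}:Q_t\to[-1,1]$.

The builder then lists $m$ queries $z_i\in Q_{t_i}$ with labels $y_i\in\{\pm1\}$, where $2K\le m\le C_1K$. It *wins at level $\varepsilon$* if at least a $2^{-\varepsilon K}$ fraction of the experts match every label, and every rival satisfies
$$\frac1m\sum_iy_iT_{t_i,p}(z_i)\le\varepsilon.$$

**Theorem 4.2.** *For every $\varepsilon>0$ there are constants $R,C_1$ and a computable strategy that wins at level $\varepsilon$ for all sufficiently large $K$.*

A rival can copy any expert within a round. The builder therefore retires the copied experts, and in the next round asks each remaining expert for a locally checkable proof that it has not been retired. The labels of all rounds depend on the same few hash values of an expert. An expert has to match these values once. A rival must keep changing its identity, and so has to match them anew in every round.

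### 4.3 Decoding a Rival

Fix a nonempty $\Omega'\subseteq\Omega$ and a finite family $\mathcal H$ of functions $\Omega\to\{\pm1\}$. Introduce a variable $x_h$ for each $h\in\mathcal H$. Apply Lemma A.1 to a circuit that accepts exactly the words $(h(g))_{h\in\mathcal H}$ with $g\in\Omega'$. This gives a list of constraints on $q$ variables each. For every $g\in\Omega'$, fix a satisfying assignment with $x_h=h(g)$.

A *probe* is a pair $(c,h)$ of a constraint and a hash function. It has $q+1$ *slots*, holding the variables of $c$ followed by $x_h$. An *answer* to it is a vector in $\{\pm1\}^{q+1}$ whose first $q$ entries satisfy $c$. For a list $a$ of $s$ probes, $\mathrm{Ans}(a)$ is the set of lists of answers to them. The assignment of each $g\in\Omega'$ gives an element $\sigma_a(g)\in\mathrm{Ans}(a)$.

**The experiment.** Let $s\ge k_0+R$. Independently, draw a uniform $k\in[k_0]$, uniform probes $P_1,\dots,P_s$, and a uniform *marked* slot in each probe. Define:

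- $v_j$, the variable in the marked slot of $P_j$, and $u=(v_1,\dots,v_k)$;
- $h_j$, the hash function of $P_{k+j}$, and $\mathbf h=(h_1,\dots,h_R)$;
- $a$, the list of all $s$ probes in uniformly random order, without marks.

Note that $u$ and $\mathbf h$ are independent. For $\sigma\in\mathrm{Ans}(a)$, let $\mathrm{row}(\sigma)\in\{\pm1\}^k$ consist of its entries in the marked slots of $P_1,\dots,P_k$. Let $\sigma\langle j\rangle$ be its entry in the last slot of $P_{k+j}$.

A *responder* sees only $a$ and returns a random set $F\subseteq\mathrm{Ans}(a)$ with $|F|\le w$. Its *trace* $\omega$ is the set of strings that are the row of an odd number of members of $F$. Given a threshold $\tau$, call the trace *heavy* if $\Pr(\omega\mid u)\ge\tau$, and *light* otherwise.

**Lemma 4.1.** *For all $R,w$ and $\tau>0$ there are $k_0,s$, independent of $\Omega'$ and $\mathcal H$, with the following property. Every responder admits sets $\Gamma(u,\omega)\subseteq\Omega'$, with $|\Gamma|\le w$ and $|\Gamma|\equiv|\omega|\pmod2$, such that*
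$$\mathbb E\,\mathrm{TV}\big(\Pr(\omega\in\cdot\mid u,\mathbf h),\ \Pr(\omega\in\cdot\mid u)\big)\le\tau,\tag{1}$$
$$\Pr\Big(\omega\text{ is heavy, and }\prod_{\sigma\in F}\sigma\langle j\rangle\ne\prod_{g\in\Gamma(u,\omega)}h_j(g)\text{ for some }j\in[R]\Big)\le\tau.\tag{2}$$
*If the responder's probabilities are rational, the sets can be computed from them.*

So either a responder's trace is unpredictable, or it reports the hash values of a few unretired experts that were chosen almost independently of $\mathbf h$.

## 5 Limitations and Other Related Literature

**Limitations.** We determine the order of the gap but not its leading constant, and our $C$ grows very quickly as $\varepsilon\to0$. We do not know whether the Bayesian code length can be $d^{o(1)}$ while the two-part length is $\Omega(d)$. The hard samples are worst-case objects, defined using halting information. Partiality is essential: if the mixture includes only programs that halt on all $d$-bit inputs, the proof of Theorem 3.1 needs one table per program, and the term $d$ disappears.

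**Other Related Work.** Epstein & Levin (2011) show that a finite set of large universal probability has a simple member, unless the set carries much information about the halting problem. Our bounds hold for every sample and depend only on its dimensions. Manoj & Srebro (2023) defeat all programs shorter than $K$ by a pigeonhole argument that uses inputs of length $2^K$. Grünwald & Langford (2007), Poland & Hutter (2005) and Zhu & Srebro (2025) give failures of MDL for priors or model classes chosen for that purpose.

Several techniques in our proofs are borrowed. Lemma A.2 is a weighted form of the marking game of Vereshchagin & Vitányi (2010), proved with a potential in the style of Alon et al. (2009). Turning games into complexity bounds is a standard method (Muchnik et al., 2010). Our queries use the noisy long code of Håstad (2001), and reuse free bits as in Samorodnitsky & Trevisan (2000). Lemma 4.1 adapts the conditioning argument of Feige & Kilian (2000) and Dinur & Goldenberg (2008).

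## 6 Concluding Remarks

In supervised learning, the worst-case price of selecting one program instead of averaging is linear in the length of a single input. This price is negligible when examples greatly outnumber input bits. When the two numbers are comparable, it can be the difference between nearly perfect prediction and guessing.

## Appendix A. Some Useful Lemmas

The first lemma is the existence of PCPs of proximity, also called assignment testers, with the constant-size alphabet written in binary.

**Lemma A.1** (Dinur, 2007, Section 9; see also Ben-Sasson et al., 2006). *There are constants $q$ and $\rho>0$, and a polynomial-time algorithm with the following behavior. Given a satisfiable Boolean circuit with input variables $X$, it outputs a list of constraints, each on $q$ Boolean variables from $X$ and an auxiliary set, such that:*

1. *every accepted input extends to an assignment satisfying all constraints;*
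2. *an assignment whose restriction to $X$ has relative Hamming distance $\delta$ from the set of accepted inputs violates at least a $\rho\delta$ fraction of the constraints.*

**Lemma A.2.** *Suppose that items with positive rational weights, summing to at most $1$, arrive one at a time. There are at most $2^b$ requirements, and it is decidable which of them an item meets. For every integer $\alpha\ge1$, a computable online rule marks at most $1+2\alpha$ items, so that every requirement met by items of total weight above $(b+1)/\alpha$ is met by a marked item.*

*Proof.* Split items into copies so that each weight $x$ has $\alpha x\le1$. Call a requirement *open* if no marked item meets it. With products over the items seen so far, put
$$\Psi=\sum_{\mathcal R\text{ open}}\ \prod_{\text{items meeting }\mathcal R}(1+\alpha x)\;+\;2^{b+\#\text{marks}}\prod_{\text{all items}}(1+\alpha x)^{-1}.$$
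Initially $\Psi\le2^{b+1}$.

For a new item let $z=(1+\alpha x)^{-1}$, and suppose that we marked it with probability $1-z$. Each term of the sum would be unchanged in expectation, and the last term would be multiplied by $(2-z)z\le1$. Hence one of the two choices does not increase $\Psi$. Make that choice.

Since $2^{\alpha x}\le1+\alpha x\le e^{\alpha x}$, every open requirement has weight at most $(b+1)/\alpha$, and $2^{\#\text{marks}}\le2e^\alpha$. ∎

## Appendix B. Omitted Proofs in Section 3

### B.1 Proof of Theorem 3.1

Run all programs in parallel on all $d$-bit inputs. When a program $p$ is first enumerated, and whenever it halts on a new input, emit its current table, completed by zeros, with weight $2^{-|p|-d-1}$. Each program emits at most $2^d+1$ tables, so the total weight is at most $1$. Its last table is $\bar p$.

Let $c_0$ be the length of the constant program $0$, and let $J=m+c_0+1$. For every sample $S'$ of $m$ examples with $d$-bit inputs and every $j\in\{0,\dots,J\}$, introduce the requirement that a table have likelihood at least $2^{-j}$ on $S'$. There are at most $2^b$ requirements, with $b=O(md)$.

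Programs with $\ell_S(\bar p)<2^{-J}$ contribute at most $2^{-J}\le\bar Z(S)/2$ to $\bar Z(S)$. Group the others by $j=\lceil-\log\ell_S(\bar p)\rceil$. Some group contributes at least $\bar Z(S)/(2J+2)$, and its likelihoods are at most $2^{1-j}$. The requirement $(S,j)$ is therefore met by tables of total weight at least
$$2^{j-d-3}\bar Z(S)/(J+1).$$
By Lemma A.2, it is met by a marked table when $\alpha=2^e$, for some integer $e\le-\log\bar Z(S)-j+d+O(\log(md))$.

A program can compute that table from $m,d,e$ and the table's position among the marked ones. This takes $e+O(\log(md))$ bits. Adding the at most $j$ bits for the labels proves the theorem. ∎

### B.2 Proof of Theorem 3.2

Write $L=L_D$. Split $S$ into halves $S_1,S_2$, and let $\hat p$ be the output of MDL on $S$. Since $\mathbb E\,\ell_{S_2}(p)=(1-L(p))^n$, the variable
$$W=\sum_{p:\,L(p)<1}\pi_{S_1}(p)\,\ell_{S_2}(p)\,(1-L(p))^{-n}$$
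has expectation at most $1$. Almost surely $L(\hat p)<1$, and keeping only its term gives $W\ge2^{-C_{\rm two}(S)}e^{nL(\hat p)}/Z(S_1)$. By Theorem 3.1 and Jensen's inequality,
$$n\,\mathbb EL(\hat p)\le d+O(\log(nd))+\mathbb E\ln\frac{Z(S_1)}{\bar Z(S)}.\tag{3}$$

Let $\gamma=(\lfloor\varepsilon n\rfloor+1)/n$. We may assume $\gamma\le1/2$, since otherwise the claimed bound exceeds $1$. By universality, multiplying outputs by $1-2\gamma$ is an injective map on programs that adds $O(\log n)$ bits.

If $p$ has likelihood $\ell$ on an example, the completion of its image has likelihood at least $(1-\gamma)\ell+\gamma(1-\ell)$. This is at least $(1-\gamma)\ell$, and also at least $(1-\gamma)\gamma^{1-\ell}$. Use the first bound on $S_1$ and the second on $S_2$:
$$\bar Z(S)\ge n^{-O(1)}(1-\gamma)^{2n}\,Z(S_1)\,\mathbb E_{p\sim\pi_{S_1}}\gamma^{nL_{S_2}(p)}.$$
By Jensen's inequality, the last term of (3) is at most $O(\log n)+3\gamma n+\varepsilon n\ln(1/\gamma)$. The theorem follows from $\varepsilon<\gamma\le\varepsilon+1/n$. ∎

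## Appendix C. Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Write $u_k,\omega_k$ for the variables and the trace at a fixed length $k$. Because $a$ is randomly ordered, the probes, with their marks and answers, are exchangeable.

**Step 1: the trace barely depends on later probes.** Fix $k\le k_0$. The trace has at most $(2^k+1)^w$ values, so its entropy is at most $w(k_0+1)$. The probes after $P_k$ contain $\lfloor(s-k_0)/R\rfloor$ disjoint batches of size $R$, independent of each other and of $u_k$. Superadditivity of mutual information and exchangeability give
$$I(\omega_k;P_{k+1},\dots,P_{k+R}\mid u_k)\le\frac{w(k_0+1)}{\lfloor(s-k_0)/R\rfloor}.$$
By Pinsker's inequality, the joint law of $(u_k,\omega_k)$ and $(P_{k+1},\dots,P_{k+R})$ is within total variation $\zeta$ of the product of their laws. Here $\zeta\to0$ as $s\to\infty$ with $k_0$ fixed. In particular, the left side of (1) is at most $\zeta$. Since the mark of $P_{k+1}$ is independent of these variables, the same bound holds with $v_{k+1}$ in place of the probes.

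**Step 2: heavy traces have predictable extensions.** The trace $\omega_k$ is a function of $\omega_{k+1}$: delete last coordinates and cancel pairs. Let $\mathrm{pred}(u_k,\omega_k,v_{k+1})$ be a most likely value of $\omega_{k+1}$ given its arguments. Say that there is a *hit* if it equals $\omega_{k+1}$, and a *miss* otherwise.

Let $\gamma_k=\mathbb E\Pr(\omega_k\mid u_k)\in[0,1]$. Writing $\omega'\mapsto\omega$ when $\omega'$ reduces to $\omega$,
$$\begin{aligned}
\gamma_{k+1}&=\mathbb E\sum_{\omega'}\Pr(\omega'\mid u_{k+1})^2\\
&\le\mathbb E\sum_\omega\Pr(\omega\mid u_{k+1})\max_{\omega'\mapsto\omega}\Pr(\omega'\mid u_{k+1})\\
&\le\mathbb E\big[\Pr(\omega_k\mid u_k)\mathbf 1_{\rm hit}\big]+\zeta.
\end{aligned}$$
The last step replaces $\Pr(\omega\mid u_{k+1})$ by $\Pr(\omega\mid u_k)$, using Step 1. Averaging over $k\in[k_0]$ and telescoping gives $\Pr(\text{heavy and miss})\le(1/k_0+\zeta)/\tau$.

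Say that there is a *split* if two members of $F$ have equal rows at length $k$ but not at length $k+1$. A split increases the number of distinct rows, so it occurs for fewer than $w$ values of $k$. Its probability is at most $w/k_0$.

For each $z\in\omega$, define an assignment $A_z$ to all variables, depending only on $(u,\omega)$. Set $A_z(v)=+1$ if $(z,+1)\in\mathrm{pred}(u,\omega,v)$, and $A_z(v)=-1$ otherwise. If there is a hit and no split, every member of $F$ with row $z$ has the entry $A_z(v_{k+1})$ in the marked slot of $P_{k+1}$.

Let $E_j$ be the event that $\omega$ is heavy and, in some slot of $P_{k+j}$, one of the following happens:

- two members of $F$ with the same row differ;
- a member with row $z\in\omega$ differs from $A_z$.

The mark of $P_{k+1}$ is independent and uniform, so it lands on such a slot with probability at least $1/(q+1)$. By exchangeability, for every $j\in[R]$,
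$$\Pr(E_j)\le\beta:=(q+1)\Big(\frac{1/k_0+\zeta}{\tau}+\frac w{k_0}\Big).$$

**Step 3: the assignments decode to experts.** Every answer satisfies its constraint. So when $\omega$ is heavy and $E_1$ fails, every $A_z$ satisfies the constraint of $P_{k+1}$. Let $\mathrm{viol}$ denote the fraction of violated constraints. By Step 1,
$$\mathbb E\big[\mathbf 1_{\rm heavy}\max_{z\in\omega}\mathrm{viol}(A_z)\big]\le\beta+\zeta,$$
where an empty maximum is $0$.

By Lemma A.1, there is $g_z\in\Omega'$ such that $A_z(x_h)\ne h(g_z)$ for at most a $\mathrm{viol}(A_z)/\rho$ fraction of $h\in\mathcal H$. By Step 1 again,
$$\Pr\big(\text{heavy, and }A_z(x_{h_j})\ne h_j(g_z)\text{ for some }z,j\big)\le Rw(\beta+\zeta)/\rho+\zeta.$$

Let $\Gamma(u,\omega)$ consist of the experts that occur an odd number of times among the $g_z$. It has the required size and parity. Suppose that $\omega$ is heavy and that neither the last event nor any $E_j$ occurs. Then members of $F$ with equal rows cancel in pairs, and
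$$\prod_{\sigma\in F}\sigma\langle j\rangle=\prod_{z\in\omega}A_z(x_{h_j})=\prod_{g\in\Gamma}h_j(g).$$
The left side of (2) is thus at most $R\beta+Rw(\beta+\zeta)/\rho+\zeta$. This is at most $\tau$ if we take first $k_0$ and then $s$ large enough. All the choices above are finite searches. ∎

### C.2 Proof of Theorem 4.2

Assume $\varepsilon\le1/2$. We win at level $41\varepsilon$, which suffices after rescaling.

**Parameters.** Put $\lambda=\varepsilon^{-2}$. Choose the following constants in order:

1. $r$ with $2\big(7/(\varepsilon^2r)\big)^\varepsilon\le2^{-\lambda-2}$;
2. $R\ge r$ with $2(r/R)^\varepsilon\le2^{-(\lambda+2)r}$;
3. $\eta\in(0,1/2)$ with $RrH_2(\eta)\le1$, and then $w$ with $(1-2\eta)^{2w}\le1/r$;
4. a rational $\tau\in(0,1/r]$ with $\tau\,(3Rr^2+2^Rr^RR^2w)\le2^{-(\lambda+2)Rr}$;
5. $k_0$ and $s$ from Lemma 4.1.

Let $\mathcal H$ be an $(Rw+1)$-wise independent family of uniform signs on $\Omega$, of size $2^{O(K)}$. For example, take one bit of the value of each polynomial of degree at most $Rw$ over $\mathbb F_{2^{2K}}$.

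**The strategy.** Let $\Omega_1=\Omega$. In round $t$, use the construction of Section 4.3 with $\Omega'=\Omega_t$. The queries are all pairs $(a,\varphi)$, where $a$ is a list of $s$ probes and $\varphi:\mathrm{Ans}(a)\to\{\pm1\}$. An expert $g\in\Omega_t$ outputs $\varphi(\sigma_a(g))$, and the other experts output $+1$. The circuit has size $2^{O(K)}$ and $|\mathrm{Ans}(a)|$ is bounded by a constant, so there are $2^{O(K)}$ queries.

Expand a rival's table in the Fourier basis:
$$T_{t,p}(a,\varphi)=\sum_{F\subseteq\mathrm{Ans}(a)}\hat T_a(F)\prod_{\sigma\in F}\varphi(\sigma),\qquad\sum_F\hat T_a(F)^2\le1.$$
This defines a responder. It returns each $F$ of odd size at most $w$ with probability $\hat T_a(F)^2$, and returns $\emptyset$ with the remaining probability.

Let $\Gamma_{t,p}$ be the random set $\Gamma(u,\omega)$ from Lemma 4.1. Obtain $\Omega_{t+1}$ from $\Omega_t$ by deleting every $g$ with $\Pr(g\in\Gamma_{t,p})>\tau$ for some rival $p$. Each rival causes at most $w/\tau$ deletions per round, so $|\Omega_{R+1}|\ge|\Omega|/2$ for large $K$.

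**The final list.** We show that a random list wins with positive probability, so that the builder can find a winning list by search. Draw $g^*$ uniformly from $\Omega_{R+1}$, and label every query by the output of $g^*$. Independently of $g^*$, draw $G=\lceil4\varepsilon K/(Rr)\rceil$ independent *blocks*, each as follows.

- Draw $\mathbf h\in\mathcal H^R$ uniformly. It is shared by all rounds.
- Independently for each round $t$, draw $u$ as in that round's experiment, and draw uniform functions $\psi_1,\dots,\psi_r:\{\pm1\}^k\to\{\pm1\}$.
- For each round, draw $r$ independent *groups*. A group completes the experiment conditionally on $(u,\mathbf h)$, which yields a list $a$. It then draws a uniform $\chi:\mathrm{Ans}(a)\to\{\pm1\}$.

A group contributes the $rR$ queries $(a,\varphi_{ij})$, for $i\in[r]$ and $j\in[R]$, where
$$\varphi_{ij}(\sigma)=\theta_{ij}\;\xi_{ij}(\sigma)\;\chi(\sigma)\;\psi_i(\mathrm{row}(\sigma))\;\sigma\langle j\rangle.$$
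The $\theta_{ij}$ are independent uniform signs. The $\xi_{ij}(\sigma)$ are independent signs, equal to $-1$ with probability $\eta$.

For large $K$ we have $4\varepsilon K\le GRr\le5\varepsilon K$. The list has $m=GR^2r^2$ queries, so $2K\le m=O(K)$.

**Many experts match.** Given a block, its labels are determined by the following bits of $g^*$:

- the $R$ hash values $h_j(g^*)$;
- in each round, the $r$ values of the $\psi_i$ on the string $z^*$ that $g^*$ assigns to $u$;
- in each group, the value $\chi(\sigma_a(g^*))$;
- for each query, the value $\xi_{ij}(\sigma_a(g^*))$, which has entropy $H_2(\eta)$.

Their total entropy is at most $R+2Rr+R^2r^2H_2(\eta)\le4Rr$. Given all the blocks, the labels therefore have entropy at most $20\varepsilon K$.

This conditional entropy is the expectation of $-\log$ of the fraction of $\Omega_{R+1}$ that matches every label. By Markov's inequality, with probability at least $1/2$, the matching experts make up at least a $2^{-40\varepsilon K-1}$ fraction of $\Omega$.

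**No rival correlates.** Fix a rival $p$ and the expert $g^*$, and consider one block. Let $\mathcal G$ consist of $\mathbf h$ and all the $u$ and $\psi_i$. Given $\mathcal G$, the $Rr$ groups are independent.

*Step 1: one group.* For a group in round $t$, put $\sigma^*=\sigma_a(g^*)$ and
$$X=\frac1{rR}\sum_{i,j}T_{t,p}(a,\varphi_{ij})\,\varphi_{ij}(\sigma^*),\qquad V_t=\mathbb E[X^2\mid\mathcal G].$$
Write $F^*=F\triangle\{\sigma^*\}$. Averaging over $\theta$ removes the sets $F$ of even size, so
$$\mathbb E_{\theta,\xi}X=\sum_{|F|\text{ odd}}\hat T_a(F)\,(1-2\eta)^{|F^*|}\Big(\prod_{\sigma\in F^*}\chi(\sigma)\Big)A(\omega)B(F),$$
where $\omega$ is the trace of $F$, and
$$A(\omega)=\frac1r\sum_i\prod_{z\in\omega\triangle\{z^*\}}\psi_i(z),\qquad B(F)=\frac1R\sum_jh_j(g^*)\prod_{\sigma\in F}\sigma\langle j\rangle.$$

The variance of $X$ over $(\theta,\xi)$ is at most $1/(rR)$. The products of $\chi$ over distinct sets are orthonormal. Sets with $|F|>w$ contribute at most $(1-2\eta)^{2w}\le1/r$ to the second moment. With $F$ now drawn by the responder,
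$$V_t\le\frac2r+\mathbb E\big[\mathbf 1_{|F|\text{ odd}}\,A(\omega)^2B(F)^2\mid\mathcal G\big].$$

Define $\tilde B(\Gamma)=\frac1R\sum_jh_j(g^*)\prod_{g\in\Gamma}h_j(g)$. For light traces, bound $B^2$ by $1$. For heavy traces, bound $A^2$ by $1$, and replace $B(F)$ by $\tilde B(\Gamma(u,\omega))$ using (2). Then replace $\Pr(\omega\mid u,\mathbf h)$ by $\Pr(\omega\mid u)$ using (1). Since $|\omega|\equiv|F|\pmod 2$, this gives
$$V_t\le\frac2r+Y_t+U_t+\Delta_t,\tag{4}$$
where $\Delta_t\ge0$, $\mathbb E\Delta_t\le2\tau$, and
$$Y_t=\sum_{\omega\text{ light}}\Pr(\omega\mid u)A(\omega)^2,\qquad U_t=\sum_{|\omega|\text{ odd}}\Pr(\omega\mid u)\tilde B(\Gamma(u,\omega))^2.$$

*Step 2: light traces.* Fix $u$. The trace $\{z^*\}$ contributes at most $\tau\le1/r$ to $Y_t$. For the other traces, the sets $\omega\triangle\{z^*\}$ are distinct and nonempty. Their variables $A(\omega)^2$ are therefore pairwise independent, with mean $1/r$.

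The weighted sum of these variables has mean at most $1/r$ and variance at most $\sum_{\rm light}\Pr(\omega\mid u)^2\le\tau$. By Chebyshev's inequality, $\Pr(Y_t>3/r)\le\tau r^2$. By Markov's inequality, $\Pr(\Delta_t>1/r)\le2\tau r$.

*Step 3: different rounds.* Let $\mathcal T\subseteq[R]$ be a set of rounds. The $u$'s of different rounds are independent of each other and of $\mathbf h$. Hence
$$\mathbb E\prod_{t\in\mathcal T}U_t=\mathbb E\prod_{t\in\mathcal T}\mathbf 1_{|\Gamma_t|\text{ odd}}\;\tilde B(\Gamma_t)^2,$$
where the $\Gamma_t$ have the laws of the $\Gamma_{t,p}$ and are independent of each other and of $\mathbf h$.

The expert $g^*$ and the members of the later sets $\Gamma_{t'}$, $t'>t$, number at most $Rw$, and all lie in $\Omega_{t+1}$. By the deletion rule, $\Gamma_t$ contains any given one of them with probability at most $\tau$. So $\{g^*\}$ and the $\Gamma_t$ are pairwise disjoint, except with probability $R^2w\tau$.

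When these sets are disjoint and nonempty, the signs $h_j(g^*)\prod_{g\in\Gamma_t}h_j(g)$, indexed by $(j,t)$, are independent and uniform. This uses the $(Rw+1)$-wise independence of $\mathcal H$. Therefore
$$\mathbb E\prod_{t\in\mathcal T}U_t\le R^{-|\mathcal T|}+R^2w\tau.$$
By Markov's inequality and a union bound over $\mathcal T$, the probability that at least $\varepsilon R$ rounds have $U_t>1/r$ is at most
$$2^R\big((r/R)^{\varepsilon R}+r^RR^2w\tau\big).$$

*Step 4: one block.* Combine (4), Steps 2 and 3, and the choices of $R$ and $\tau$. Except with probability $2\cdot2^{-(\lambda+2)Rr}$, all but at most $\varepsilon R$ rounds have $V_t\le7/r$.

Given $\mathcal G$, each group in such a round has $X>\varepsilon$ with probability at most $7/(\varepsilon^2r)$, independently of the others. The probability that at least $\varepsilon Rr$ of these groups do so is at most
$$2^{Rr}\big(7/(\varepsilon^2r)\big)^{\varepsilon Rr}\le2^{-(\lambda+2)Rr}.$$
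Hence the rival's average correlation on the block exceeds $3\varepsilon$ with probability at most $2^{-\lambda Rr}$.

*Step 5: all blocks and rivals.* The probability that this happens on at least $\varepsilon G$ blocks is at most
$$2^{G-\varepsilon\lambda GRr}\le2^{-GRr/(2\varepsilon)}\le2^{-2K}.$$
By a union bound, every rival has correlation at most $4\varepsilon$ on the whole list, except with probability $2^{1-K}$. For large $K$, this event intersects the event that many experts match, and the builder wins. ∎

### C.3 Proof of Theorem 4.1

Take the strategy of Theorem 4.2 at level $\varepsilon/2$. The rivals are all binary strings of length at most $K$. Strings that are not programs are treated as never halting.

Given $K$ and $d$, the following computable process maintains a current play of all $R$ rounds.

- Whenever a round is started, it receives the next unused serial number $e$. Its query $z$ is written as the $d$-bit input $\langle e,z\rangle$, using fixed-width fields and padding. Its table $\Phi_t$ is fixed at that moment.
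- The rivals' tables for a new round are initially zero. All rivals are run in parallel on the inputs of the current rounds.
- When a rival is seen to halt on an input of round $t$, its output is entered in its table. Rounds $t+1,\dots,R$ are then discarded and restarted according to the strategy.

Each version of a round is updated at most $N=2^{K+1+C_1K}$ times, so it gives rise to at most $N+1$ versions of the next round. At most $R(N+1)^R=2^{O(K)}$ serial numbers are used. All inputs therefore fit in $CK$ bits for a constant $C\ge C_1$.

After finitely many updates the play stops changing. The final play follows the strategy, and the table of each rival $p$ is $\bar p$ on the corresponding inputs. Let $S$ be the builder's winning list for this play. Every program with $|p|\le K$ satisfies
$$L_S(p)\ge L_S(\bar p)\ge\frac12-\frac\varepsilon4,$$
which proves the second claim.

For $g\in\Omega$, consider a program that contains $K$ and $g$. On input $x=\langle e,z\rangle$, it simulates the process with $d=|x|$ until serial number $e$ is issued, and then outputs that round's entry $\Phi_t(z,g)$. By universality it has length at most $2K+O(\log K)$.

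At least $2^{2K-\varepsilon K/2}$ of these programs interpolate $S$. Their total weight is at least $2^{-\varepsilon K/2-O(\log K)}\ge2^{-\varepsilon K}$ for large $K$. They compute distinct functions, because the queries of round $1$ reveal $h(g)$ for every $h\in\mathcal H$. ∎

### C.4 Proof of Corollary 4.1

The upper bound follows from Theorem 3.1 and $C_{\rm two}\le m+O(1)$.

For the lower bound, we may assume that $\min\{m,d\}$ is large. Apply Theorem 4.1 with $\varepsilon=1/5$ and $K=\lfloor\min\{m,d\}/C\rfloor$. Then $C_{\rm Bayes}(S)\le K/5$. If $|p|\le K$, the AM–GM inequality gives $\ell_S(p)\le0.7^{2K}\le2^{-K}$. Hence $C_{\rm two}(S)\ge K$.

Repeating examples until there are $m$ of them preserves both bounds, since it keeps the same interpolators and cannot increase any likelihood. ∎

### C.5 Proof of Corollary 4.2

Apply Theorem 4.1 with accuracy $\varepsilon^2/2$, with $K=2n$, and with the smallest permitted $d$. Let $D$ be uniform on the resulting sample. Its labels are deterministic, because some program interpolates it.

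Every training sample $S'$ from $D$ has $Z(S')\ge2^{-\varepsilon^2n}$. If its size is $n'$, then
$$\mathbb E_{S'}\,\mathbb E_{p\sim\pi_{S'}}\,e^{n'L_D(p)}\le2^{\varepsilon^2n}\sum_p2^{-|p|}(1-L_D(p))^{n'}e^{n'L_D(p)}\le2^{\varepsilon^2n}.$$
By Jensen's inequality, the expected error of posterior sampling is at most $\varepsilon^2n/n'$. This is at most $\varepsilon$ when $n'\ge\varepsilon n$.

If $n'\le n$, two-part MDL returns a program of length at most $n+O(1)$. By Manoj & Srebro (2023, Theorem 3.1), any labeling of at most $n$ distinct $d$-bit inputs is interpolated by a program of length $n+O(\log(nd))$. For large $n$, both lengths are at most $K$, so both programs have error at least $1/2-\varepsilon$. ∎
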